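# On the Boundedness of Stochastic Mirror Descent for Quadratically-Bounded Losses: a Cycling Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Telgarsky (2022) and Nguyen, Ene and Nguyen (2023) show that unprojected stochastic mirror descent on linear predictors stays in a bounded region. Their guarantees hold with high probability, up to a fixed horizon, for fresh IID or mixing samples. We ask whether, on a finite training set, the iterates stay bounded surely, forever, and for every order of the examples.

We prove that they do for every separable mirror map and every convex quadratically bounded loss that attains its minimum, with a constant step size. The radius does not depend on the mirror map. For the logistic loss, the iterates grow at most logarithmically. Boundedness also holds for non-separable mirror maps of quadratic growth. It fails in general: for a smooth, strongly convex mirror map of cubic growth in the plane, least squares on four examples has almost surely unbounded iterates under IID sampling. The main tool is a fixed point theorem for pointwise limits of monotone reparametrizations of subgradient maps.

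## 1 Introduction

Stochastic mirror descent (SMD) is usually run without projections, while most of its analyses need a bounded domain. For linear predictors and quadratically bounded losses, Telgarsky [15] showed that the projections are unnecessary: with high probability, the first $T$ iterates stay in a ball around a good comparator. Nguyen, Ene and Nguyen [13] improved the probability of this event by a supermartingale argument, and left the case of finite training data open.

In the non-realizable case, both arguments rely on cancellation. An example can push the iterate away from the comparator, and randomness makes these pushes average out. The arguments therefore need mixing data and a step size tied to the horizon. A finite training set, however, may be reshuffled, sorted, or searched for hard examples, for any number of passes. This leads to our question: *on a finite training set, does SMD stay bounded with no help from randomness?*

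The answer depends on the mirror map.

− For separable mirror maps, the iterates are bounded for all time under every order of the examples, provided that the loss attains its minimum. One radius works for all separable maps. The data need not be realizable, and the step size can be as large as $1/C_2$, where $C_2$ is the growth constant of the loss.

− For non-separable maps of at most quadratic growth, the same holds with a radius that depends on the growth constant. For a map of cubic growth, the iterates can be almost surely unbounded, even for IID data in two dimensions.

− For dependent data on a finite set, we obtain a risk bound that holds at every horizon with a single step size and any fixed deviation from stationarity.

### 1.1 Related Work

The Euclidean form of our question is classical. The perceptron cycling theorem states that the perceptron is bounded on any finite data set [12, 4]; see [2] for quantitative versions. Orthogonal projections onto finitely many hyperplanes, applied in any order, also have bounded orbits [1]. This extends to affine subspaces [11] and to polyhedra [3]. The Euclidean case of Theorem 2 can be deduced from [1], because a gradient step is a partial projection and Euclidean projections onto hyperplanes are affine maps. Mirror steps are not affine, and they can be far less stable than Euclidean steps [18]. We know of no earlier cycling theorem for general mirror maps.

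Stewart [14] and Todd [16] showed that a single weighted projection is bounded uniformly over all positive diagonal weights. Theorem 3 gives this uniformity for arbitrarily long products of projections, and for nonlinear coordinatewise weights.

The closest non-Euclidean work is in chemical kinetics. For $\psi(w)=\sum_j e^{w_j}$, the sequences in Theorem 3 are discrete versions of Craciun's toric differential inclusions [6, 7]. He proposed a construction of invariant regions for them in his work on the global attractor conjecture. We also recall an idea from more recent work on this case, for which we cannot give a precise reference: use affine functions whose slopes approximate the normalized position within a tolerance that depends on the slope. This idea suggested the form of Lemma 4. We claim no priority for the exponential case, which we discuss in Remark 6.

SMD with dependent data is studied in [8, 15, 13] and more recently in [9, 5]. Section 4 combines our boundedness result with the argument of Duchi et al. [8].

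## 2 Preliminaries

We use the setting of [15, 13], with domain $\mathbb R^d$.

**Norms and mirror maps.** Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Constants may depend on this norm. A mirror map is a differentiable function $\psi:\mathbb R^d\to\mathbb R$ that is 1-strongly convex with respect to $\|\cdot\|$. Its Bregman divergence is $\mathbf D_\psi(w;v)=\psi(w)-\psi(v)-\langle\nabla\psi(v),w-v\rangle$. We call $\psi$ *separable* if $\psi(w)=\sum_j\psi_j(w_j)$.

**Data and losses.** The training set consists of finitely many examples $(x,y)$ with $\max\{\|x\|_*,|y|\}\le1$. Iteration $t$ uses an arbitrary example $(x_t,y_t)$ from this set, and we write $\ell_t(w)=\ell(y_t,\langle x_t,w\rangle)$. The loss is convex in its second argument, and $\ell'$ denotes a subgradient in that argument.

**Assumption 1.** The loss is $(C_1,C_2)$-quadratically-bounded: $|\ell'(y,z)|\le C_1+C_2(|y|+|z|)$.

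We measure how strongly the loss pushes large predictions further out by
$$\omega(B)=\sup\big\{\max\{0,-\operatorname{sign}(z)\,\ell'(y,z)\}:\ |y|\le1,\ |z|>B\big\}.$$
If each $\ell(y,\cdot)$ has a minimizer in $[-B,B]$, then $\omega(B)=0$. Thus $\omega(1)=0$ for the squared, absolute and hinge losses. For the logistic loss, $\omega(B)\le e^{-B}$.

---

**Algorithm 1** Stochastic Mirror Descent

Input $w_0$, step size $\eta$
For $t=1,2,\dots$
  $g_t=\ell'(y_t,\langle x_t,w_{t-1}\rangle)\,x_t$
  $\nabla\psi(w_t)=\nabla\psi(w_{t-1})-\eta g_t$

---

The next lemma is standard; see the proof of Lemma 2 in [13] for the inequality.

**Lemma 1.** *The map $\nabla\psi$ is a bijection, and its inverse is 1-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$. For every $u$,*
$$\mathbf D_\psi(u;w_t)-\mathbf D_\psi(u;w_{t-1})\le\eta\langle g_t,u-w_{t-1}\rangle+\frac{\eta^2}2\|g_t\|_*^2 .$$

**Other notations.** Let $Q=[-1,1]^d$. We write $\operatorname{cone}S$ for the set of nonnegative combinations of elements of $S$, including $0$.

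We fix a non-principal ultrafilter on $\mathbb N$. The symbol $\lim_m$ denotes the limit along it, and "for most $m$" means for a set of indices in it. Every real sequence has such a limit in $[-\infty,\infty]$, and these limits preserve weak inequalities. A sequence with finitely many possible values is constant for most $m$.

## 3 Boundedness of SMD for finite data

We treat separable and non-separable mirror maps in turn.

### 3.1 Separable case

**Theorem 2.** *For every finite training set there is a constant $\kappa$, depending only on its feature vectors, with the following property. Suppose $\ell$ satisfies Assumption 1, $\psi$ is a separable mirror map, and $\eta C_2\le1$. Then for every order of the examples, every $T$ and every $B\ge1$,*
$$\max_{t\le T}\|w_t\|\le\kappa\big(\|w_0\|+B+\eta C_1+\eta T\,\omega(B)\big).$$

When $\omega(B)=0$, the bound does not depend on $T$. For the logistic loss, taking $B=\log(e+\eta T)$ gives $\|w_T\|=O(\log T)$. This is already the growth of gradient descent on a single example.

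We derive Theorem 2 from a statement that involves neither a loss nor strong convexity. Given a finite set $\mathcal V\subset\mathbb R^d$ and $K>0$, call a sequence $(\theta_t,w_t)_{0\le t\le T}$ *$(\mathcal V,K)$-admissible* if $\|w_0\|\le K$ and
$$\theta_t-\theta_{t-1}\in\operatorname{cone}\{v\in\mathcal V:\langle v,w_t\rangle\le K\}\qquad\text{for }1\le t\le T.$$

**Theorem 3** (Cycling theorem). *For every finite $\mathcal V$ there is a constant $\kappa(\mathcal V)$ with the following property. Suppose $(\theta_t,w_t)_{t\le T}$ is $(\mathcal V,K)$-admissible and $w_{t,j}=f_j(\theta_{t,j})$, where $f_1,\dots,f_d$ are nondecreasing functions on subsets of $\mathbb R$. Then $\|w_t\|\le\kappa(\mathcal V)K$ for all $t$.*

*Proof of Theorem 2.* Write $z_t=\langle x_t,w_{t-1}\rangle$ and $\ell'_t=\ell'(y_t,z_t)$. Call step $t$ *outward* if $|z_t|>B$ and $z_t\ell'_t<0$. We remove these steps by setting
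$$\theta_t=\nabla\psi(w_0)-\eta\sum_{s\le t,\ s\text{ not outward}}g_s,\qquad \tilde w_t=(\nabla\psi)^{-1}(\theta_t).$$
By Lemma 1, $\|\tilde w_t-w_t\|\le r:=\eta T\omega(B)$ for $t\le T$.

Consider a step that is not outward and has $\ell_t'\ne0$. It moves $\theta$ by a positive multiple of $v=-\operatorname{sign}(\ell'_t)x_t$, and $\zeta:=\langle v,w_{t-1}\rangle\le B$. Lemma 1 and Assumption 1 give
$$\langle v,w_t\rangle\le\zeta+\eta(C_1+C_2+C_2|\zeta|)\le\zeta+|\zeta|+1+\eta C_1\le3B+\eta C_1 .$$
Hence $(\theta_t,\tilde w_t)$ is $(\mathcal V,K)$-admissible, where $\mathcal V$ consists of the feature vectors and their negatives, and $K=\|w_0\|+3B+\eta C_1+r$. The map $(\nabla\psi)^{-1}$ acts coordinatewise and is increasing in each coordinate. Theorem 3 gives $\|w_t\|\le\kappa(\mathcal V)K+r$. $\square$

To prove Theorem 3, we look for a vector $u$ such that $\langle u,\theta_t\rangle$ is maximized at a time when $w_t$ is close to a large multiple of $u$. No admissible step can increase $\langle u,\theta_t\rangle$ at such a time. The following lemma supplies $u$ in the limit.

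**Lemma 4.** *For each $m$, let $h_m:\mathbb R^d\to\mathbb R$ be convex, and choose $\theta_m(u)\in\partial h_m(u)$ for each $u\in Q$. Let $f_m$ act coordinatewise by continuous nondecreasing surjections $f_{m,j}:\mathbb R\to\mathbb R$, and suppose $f_m(\theta_m(u))\in Q$ for all $u\in Q$. Then the map*
$$F(u)=\lim_m f_m(\theta_m(u))$$
*has a fixed point in $Q$.*

The map $F$ can be discontinuous. For a single $m$, a fixed point can be found by maximizing a difference of convex functions, as in Toland's duality [17]. In the limit, different coordinates and different parts of one coordinate can live on incomparable scales, so no single rescaling captures this difference. We instead take a minimal invariant structure and show that it can be refined unless it consists of fixed points.

*Proof of Lemma 4.* A *grid* is a tuple $Z=(Z_1,\dots,Z_d)$ of closed subsets of $[-1,1]$, each containing $\pm1$. A *$Z$-cell* is a box $\prod_j[a_j,b_j]$ with $a_j,b_j\in Z_j$, $a_j\le b_j$ and $(a_j,b_j)\cap Z_j=\emptyset$.

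A *trap* is a pair $(M,Z)$, with $M\subset Q$ nonempty and compact, such that for every $u\in M$ there is a $Z$-cell $C$ with
$$\{u,F(u)\}\subset C\subset M.$$
For example, $M=Q$ with $Z_j=\{\pm1\}$ is a trap. A trap $(M',Z')$ *refines* $(M,Z)$ if $M'\subset M$ and $Z'_j\supset Z_j$ for all $j$.

**Step 1: some trap has no proper refinement.** Given a chain of traps $(M^\alpha,Z^\alpha)$, let $M=\bigcap_\alpha M^\alpha$, and let $Z_j$ be the closure of $\bigcup_\alpha Z_j^\alpha$. The set $M$ is nonempty and compact.

Fix $u\in M$. The open interval between $u_j$ and $F_j(u)$ misses every $Z_j^\alpha$, so it misses $Z_j$. Hence the smallest box with endpoints in the sets $Z_j$ that contains $u$ and $F(u)$ is a $Z$-cell. It lies in every $Z^\alpha$-cell containing these two points, and therefore in $M$. So $(M,Z)$ is a trap.

By Zorn's lemma, there is a trap with no proper refinement. From now on, $(M,Z)$ denotes such a trap.

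**Step 2: $M$ is a finite union of cells.** Let $I_j$ be the smallest interval containing the $j$-th projection of $M$. Suppose $Z_j\cap I_j$ is infinite. Then it contains a strictly monotone sequence, say one decreasing to $s$. Every cell that meets $\{u_j\le s\}$ is then contained in that half-space. So $(M\cap\{u_j\le s\},Z)$ is a proper refinement, a contradiction. The increasing case is symmetric.

Thus $M$ is a union of finitely many cells. If all of them are points, every point of $M$ is fixed and we are done. Suppose otherwise. We will construct a proper refinement.

**Step 3: choosing a scale.** The set $I_j\setminus Z_j$ is a finite union of open intervals, which we call *gaps*. At least one coordinate has a gap. For $s$ in a gap of coordinate $j$, let $c_j(s)$ be the midpoint of that gap.

Let $\sigma_{m,j}$ be a right inverse of $f_{m,j}$; it is strictly increasing. For $u\in M$, define
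$$H_m(u)=h_m(u)-\sum_j\int_{\min I_j}^{u_j}\sigma_{m,j}(c_j(s))\,ds-\text{const},$$
where the constant is chosen so that $\min_MH_m=0$. On each cell in $M$, the subtracted function is affine, so $H_m$ is convex there.

Fix a gap, in coordinate $j_0$, and a point $s_0$ of this gap to the right of its midpoint. Put
$$\Lambda_m=\max_MH_m+\sigma_{m,j_0}(s_0)-\sigma_{m,j_0}(c_{j_0}(s_0))>0,$$
$$H(u)=\lim_m\frac{H_m(u)}{\Lambda_m}\in[0,1],\qquad\gamma_j(s)=\lim_m\frac{\sigma_{m,j}(s)-\sigma_{m,j}(c_j(s))}{\Lambda_m}\in[-\infty,\infty].$$
On each gap, $\gamma_j$ is nondecreasing and vanishes at the midpoint. A finite convex function on a polytope is upper semicontinuous [10], so $H$ is upper semicontinuous on $M$.

We claim that
$$\text{if every }\gamma_j\text{ vanishes identically, then }H\text{ is not constant.}\tag{1}$$
Indeed, in that case $\lim_m\max_MH_m/\Lambda_m=1$. The maximum of $H_m$ is attained at one of finitely many vertices, so $H=1$ at some vertex. Also, $H_m$ vanishes somewhere in some cell, and convexity gives $H_m\le\Lambda_m/2$ at the center of that cell. So $H\le1/2$ at some center.

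**Step 4: a potential.** The functions $\gamma_j$ need not be integrable, so we first restrict the domain. Let $(a,b)$ be a gap of coordinate $j$ with midpoint $c$. Call the half-space $\{u_j<b\}$ a *barrier* if $\int_c^b\gamma_j=+\infty$. Call $\{u_j>a\}$ a barrier if $\int_a^c\gamma_j=-\infty$.

There are finitely many barriers, and a barrier that meets a cell contains its relative interior. Hence, among the points of $M$ lying in the largest number of barriers, there is a center $o$ of a cell in $M$. Let $O$ be the intersection of the barriers containing $o$, with $O=\mathbb R^d$ if there are none. Let $N$ be the union of the cells in $M$ that meet $O$. Then
$$\text{every barrier that meets }N\text{ contains }O.\tag{2}$$
To see this, note that such a barrier contains the center of a cell in $M$ that meets $O$. This center lies in $M\cap O$ and cannot lie in more barriers than $o$ does. So the barrier is one of those defining $O$.

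For $u\in N$, set
$$E(u)=H(u)-\sum_j\int_{o_j}^{u_j}\gamma_j(s)\,ds.$$
We check that each integral is well defined in $(-\infty,+\infty]$. Suppose $u_j>o_j$; the other case is symmetric. The function $\gamma_j$ is negative only on left halves of gaps. Since $o_j$ is a grid point or a midpoint, any left half that meets $(o_j,u_j)$ belongs to a gap $(a,b)$ with $o_j\le a<u_j$. The half-space to the right of $a$ meets $N$ and misses $o$, so by (2) it is not a barrier. Thus the negative part of $\gamma_j$ is integrable on $(o_j,u_j)$.

By monotone convergence, each integral is lower semicontinuous in $u$. So $E$ is upper semicontinuous on the compact set $N$, and $E(o)$ is finite. A point of $N\setminus O$ lies on the boundary of a barrier containing $o$, so $E=-\infty$ there. Therefore
$$M'=\operatorname*{arg\,max}_N E$$
is a nonempty compact subset of $M\cap O$.

Let $Z_j'$ consist of $Z_j$ and all points of gaps at which $\gamma_j$ is not locally constant. This set is closed.

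**Step 5: $(M',Z')$ is a trap.** Fix $u\in M'$ and a $Z$-cell $C=\prod_jC_j$ with $\{u,F(u)\}\subset C\subset M$. Since $u\in O$, we have $C\subset N$.

If $C_j$ is a point, let $C'_j=C_j$. Otherwise write $C_j=[a,b]$, let $c$ be its midpoint, and define
$$p_{m,j}=\frac{\theta_m(u)_j-\sigma_{m,j}(c)}{\Lambda_m},\qquad p_j=\lim_mp_{m,j},$$
$$C_j'=\{s\in[a,b]:\ \gamma_j\le p_j\text{ on }(a,s),\ \ \gamma_j\ge p_j\text{ on }(s,b)\}.$$
If $s<F_j(u)$, then $\sigma_{m,j}(s)<\theta_m(u)_j$ for most $m$. The reverse inequality holds if $s>F_j(u)$. Hence $F_j(u)\in C_j'$.

The set $C_j'$ is a closed interval, and $\gamma_j=p_j$ on its interior. Its endpoints belong to $Z_j'$. Indeed, if $\gamma_j$ were constant near an endpoint lying in $(a,b)$, that constant would equal $p_j$, and $C_j'$ would extend further. So $C'=\prod_jC_j'$ is a $Z'$-cell containing $F(u)$.

It remains to show that $u\in C'\subset M'$. For $u'\in C$, the subgradient inequality gives
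$$1\ge\frac{H_m(u')-H_m(u)}{\Lambda_m}\ge\sum_{j:\,u'_j\ne u_j}p_{m,j}(u_j'-u_j).\tag{3}$$
Suppose $p_j=+\infty$. Varying only coordinate $j$ in (3) shows that $u_j=b$. The half-space to the left of $b$ meets $N$ and misses $u\in O$, so by (2) it is not a barrier. Hence $\gamma_j<+\infty$ on $(a,b)$, and $C_j'=\{b\}=\{u_j\}$. In the same way, $C_j'=\{u_j\}$ if $p_j=-\infty$.

For $u'\in C'$, therefore, only coordinates with finite $p_j$ occur in (3). Taking limits gives
$$E(u')-E(u)\ge\sum_{j:\,u_j'\ne u_j}\int_{u_j}^{u_j'}\big(p_j-\gamma_j(s)\big)\,ds.$$
Each integral is nonnegative because $u_j'\in C_j'$. Since $u$ maximizes $E$, we conclude that $u'\in M'$ and that each integral vanishes. By monotonicity, $\gamma_j=p_j$ strictly between $u_j$ and $u_j'$, and so $u_j\in C_j'$. This proves $u\in C'\subset M'$.

Thus $(M',Z')$ is a trap refining $(M,Z)$, and the two must be equal. From $Z'=Z$, each $\gamma_j$ is constant on each gap, hence zero. Then there are no barriers, $N=M$ and $E=H$. From $M'=M$, the function $H$ is constant. This contradicts (1). $\square$

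*Proof of Theorem 3.* Suppose no constant works, and take a sequence of counterexamples with $\max_t\|w_t\|/K\to\infty$. In each one, divide $w_t$, $f_j$ and $K$ by $\max_t\|w_t\|_\infty$. We obtain $(\mathcal V,K_m)$-admissible sequences $(\theta^m_t,w^m_t)_{t\le T_m}$ with
$$\max_t\|w_t^m\|_\infty=1,\qquad K_m\to0,\qquad w^m_t=f_m(\theta_t^m).$$
Only finitely many values of each $f_{m,j}$ are used. By linear interpolation and extension, we may assume that it is a continuous nondecreasing surjection of $\mathbb R$.

Let $h_m(u)=\max_t\langle u,\theta_t^m\rangle$. For $u\ne0$, let $t_m(u)$ be the *first* time at which this maximum is attained. Let $t_m(0)$ be a time at which $\|w_t^m\|_\infty=1$. In both cases, $\theta^m_{t_m(u)}\in\partial h_m(u)$. Lemma 4 gives a point $u\in Q$ such that, with $t_m=t_m(u)$,
$$\lim_mw^m_{t_m}=u.\tag{4}$$

The choice of $t_m(0)$ rules out $u=0$. Since $w_0^m\to0$, it follows that $t_m\ge1$ for most $m$. As $t_m$ is the first maximizer,
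$$\langle u,\theta^m_{t_m}-\theta^m_{t_m-1}\rangle>0.$$
By admissibility, some $v_m\in\mathcal V$ satisfies $\langle v_m,u\rangle>0$ and $\langle v_m,w^m_{t_m}\rangle\le K_m$. Since $\mathcal V$ is finite, $v_m$ equals a fixed $v$ for most $m$. Then $\langle v,u\rangle>0$, while (4) gives $\langle v,u\rangle\le0$. This is a contradiction. $\square$

*Remark 5.* A Bregman projection onto $\{w:\langle x,w\rangle=y\}$ is an admissible step whenever $K\ge|y|$. So Bregman projections onto finitely many hyperplanes have bounded orbits in any order, uniformly over separable maps.

The constant must depend on the data. For example, run gradient descent on the absolute loss with $y_t=1$ and unit vectors $x_t\perp w_{t-1}$. Then $\|w_T\|_2^2=\|w_0\|_2^2+\eta^2T$.

*Remark 6.* Taking $f_j=\log$ gives a statement about mass-action kinetics, through the embedding of [7]. Consider concentrations $c\in\mathbb R^d_{>0}$ and a cycle of reactions $a_1\to\dots\to a_r\to a_1$ with fluxes $\phi_i=k_ic^{a_i}$. Its contribution to $\dot c$ is
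$$\sum_i\phi_i(a_{i+1}-a_i)=\int_0^\infty\sum_{i:\,\phi_i>s}(a_{i+1}-a_i)\,ds.$$
The inner sum telescopes into vectors $a_q-a_p$ with $\phi_q<\phi_p$. These satisfy $\langle a_q-a_p,\log c\rangle\le\log(k_p/k_q)$.

A weakly reversible system is a finite sum of such cycles. Sampling a positive solution finely on any compact time interval therefore gives an admissible sequence, with $K$ independent of the interval. Theorem 3 then bounds $\log c$ for all time. This is the persistence property at the center of [6], together with boundedness.

### 3.2 Non-separable case

Without separability, the growth of the mirror map matters.

#### 3.2.1 Mirror maps with quadratic growth

The next theorem covers the squared $p$-norms, group norms and Schatten norms used as mirror maps.

**Theorem 7.** *Theorem 2 also holds for all mirror maps satisfying $\mathbf D_\psi(w;0)\le L(1+\|w\|^2)$, with $\kappa$ depending on the feature vectors and on $L$.*

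*Proof.* It suffices to prove the analogue of Theorem 3 for $K\ge1$ and $\theta_t=\nabla\psi(w_t)$. In the $m$-th counterexample, put $R=\max_t\|w_t\|_\infty$, which is at least $1$ for large $m$. Replace $w_t$ by $w_t/R$, $K$ by $K/R$, and $\theta_t$ by $(\theta_t-\nabla\psi(0))/R$. The mirror map becomes $\psi_m(u)=\mathbf D_\psi(Ru;0)/R^2$.

The functions $\psi_m$ are 1-strongly convex and uniformly bounded on $2Q$. Their gradients are therefore uniformly bounded on $Q$. Define $h_m$ and $t_m(u)$ as before. Then $h=\lim_mh_m$ and $\psi_\infty=\lim_m\psi_m$ are Lipschitz on $Q$.

Let $u$ maximize $h-\psi_\infty$ on $Q$. Put $w=\lim_mw^m_{t_m(u)}$ and $\theta=\lim_m\theta^m_{t_m(u)}$. Then
$$h(w)\ge h(u)+\langle\theta,w-u\rangle,\qquad\psi_\infty(u)\ge\psi_\infty(w)+\langle\theta,u-w\rangle+\tfrac12\|u-w\|^2.$$
Adding these inequalities and using the choice of $u$ gives $w=u$. This is (4), and the proof ends as before. $\square$

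#### 3.2.2 Mirror maps with cubic growth

**Theorem 8.** *Consider the squared loss and the four examples $(e_1,\pm1),(e_2,\pm1)$ in the Euclidean plane. There is a $C^\infty$ mirror map with $\psi(w)=O(1+\|w\|^3)$ such that, for every $w_0$ and every $\eta\in(0,1]$, uniform IID sampling gives $\sup_t\|w_t\|=\infty$ almost surely.*

*Proof Sketch.* We prescribe $\nabla\psi$ along an outward spiral on which each point is the Bregman projection of the previous point onto one of the four lines fitted by the examples. Repeating an example approximates such a projection. So from every starting point, some finite sequence of examples leaves any given ball, and IID sampling eventually produces such a sequence. The full proof is in Appendix A. $\square$

## 4 Generalization bounds of SMD for dependent data

Suppose the examples form a stochastic process on a finite set, with natural filtration $(\mathcal F_t)$. As in [15, 13], a triple $(\pi,\tau,\epsilon)$ with $\tau\ge1$ is an *approximate stationarity witness* if, for all $t\ge0$, the law of $(x_{t+\tau},y_{t+\tau})$ given $\mathcal F_t$ is within total variation distance $\epsilon$ of $\pi$. Here $\pi$ is a distribution on the same finite set. Let $\mathcal R(w)=\mathbb E_\pi\,\ell(y,\langle x,w\rangle)$.

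**Theorem 9.** *Assume the conditions of Theorem 2 or Theorem 7, with $\omega(B)=0$. For any comparator $w_{\rm ref}$, put*
$$\rho=\max\{\|w_{\rm ref}\|,\ \kappa(\|w_0\|+B+\eta C_1)\},\qquad G=C_1+C_2(1+\rho).$$
*For every witness $(\pi,\tau,\epsilon)$ and every $T\ge\tau$, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=0}^{T-1}\mathcal R(w_t)-\mathcal R(w_{\rm ref})\le\frac{\mathbf D_\psi(w_{\rm ref};w_0)}{\eta T}+\eta\tau G^2+\rho G\left(4\epsilon+\frac{2\tau}T+\sqrt{\frac{8\tau\log(1/\delta)}T}\right).$$

*Proof Sketch.* The iterates surely lie in the ball of radius $\rho$, where the losses are $G$-Lipschitz. The delayed martingale argument of [8] therefore applies. Details are in Appendix A. $\square$

*Remark 10.* Theorem 13 of [13] requires $\epsilon=1/\sqrt T$, $\eta=O(1/(C_2\sqrt{\tau T}))$ and a nearly optimal comparator. Theorem 9 needs none of these, and its bound never deteriorates as $T$ grows. In exchange, its constants depend on the support of the data and are not dimension-free.

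## 5 Conclusion

On finite data, unprojected SMD needs no randomness to stay bounded when the loss attains its minimum and the mirror map is separable or grows quadratically. For general mirror maps, even IID sampling does not keep it bounded for all time.

Our proofs use compactness and give no explicit value for $\kappa$. It remains open to find an effective bound that is uniform over separable maps, and to determine what happens between quadratic and cubic growth.

## A Missing Proofs

*Proof of Theorem 8.* We use labels $\pm2$. Replacing $\psi(w)$ by $\psi(2w)/4$ then gives labels $\pm1$.

**The mirror map.** Let $J(p,q)=(q,-p)$. For integers $k\ge2$, define
$$u_k=J^k(2,k),\qquad\xi_k=J^k(k^2+3k,\,k^2),\qquad A_k(w)=\frac{k^3}3+\langle\xi_k,w-u_k\rangle.$$
Since $\|\xi_k\|\le3k^2$, we have $A_k(w)\le3k^2\|w\|-\frac23k^3\le9\|w\|^3$. So $A=\sup_kA_k$ is finite and convex, with at most cubic growth.

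For $k\ne l$, put
$$\Gamma=A_l(u_l)-A_k(u_l),\qquad P=\tfrac13(l-k)^2(l+2k).$$
Direct expansion gives the following values.

| $(l-k)\bmod 4$ | $\Gamma$ |
|---|---|
| 0 | $P$ |
| 1 | $P+k^2+6k-3k(l-k)$ |
| 2 | $P+2k^2l+4k^2+12k$ |
| 3 | $P+2k^2l+3kl+6k$ |

In the first row, $|l-k|\ge4$, so
$$\|\xi_k-\xi_l\|\le3|l-k|(k+l)\le9\Gamma.$$
In the other rows, $\Gamma\ge k^2+P/2$. The only case to check is the second row with $s=l-k>0$. There $P\ge ks^2$, and $s^2/2-3s+6>0$. Since $P\ge2(l-k)^2$, these rows satisfy
$$\Gamma\ge k^2+(l-k)^2\ge\frac{k^2+l^2}3\ge\frac{\|\xi_k-\xi_l\|}9.$$
Therefore $A=A_l$ on the ball of radius $1/9$ around $u_l$.

Let $\chi$ be a smooth probability density supported in the ball of radius $1/10$, and set $\psi=\frac12\|\cdot\|^2+A*\chi$. This function is smooth and 1-strongly convex, and
$$\nabla\psi(u_k)=u_k+\xi_k=J^k\big((k+1)(k+2),\,k(k+1)\big).$$
Put $v_k=J^ke_2$. It follows that
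$$\nabla\psi(u_{k+1})-\nabla\psi(u_k)\in\mathbb Rv_k,\qquad\langle v_k,u_{k+1}\rangle=-2.\tag{5}$$
Up to a common change of sign, $(v_k,-2)$ is one of the four examples.

**Reachable points.** Suppose a run uses only examples that some $u$ fits exactly. Write $r_t=\langle x_t,w_{t-1}\rangle-y_t$. For $\eta\le1$, Lemma 1 gives
$$\mathbf D_\psi(u;w_t)\le\mathbf D_\psi(u;w_{t-1})-\frac\eta2r_t^2.$$
Such a run is bounded, and both $r_t$ and $w_t-w_{t-1}$ tend to zero. This has two consequences.

First, alternating $(e_1,-2)$ and $(e_2,-2)$ converges to $(-2,-2)=u_2$ from any starting point.

Second, repeating $(v_k,-2)$ from $u_k$ converges to $u_{k+1}$. Indeed, every limit point $w$ satisfies $\langle v_k,w\rangle=-2$ and $\nabla\psi(w)-\nabla\psi(u_k)\in\mathbb Rv_k$. By (5),
$$\langle\nabla\psi(w)-\nabla\psi(u_{k+1}),w-u_{k+1}\rangle=0,$$
so $w=u_{k+1}$.

The four update maps are continuous. The closure of the set reachable from any starting point is therefore invariant under them. It contains $u_2$, and by induction it contains every $u_k$. So the reachable set is unbounded.

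**Almost sure escape.** Fix a closed ball. From each of its points, some finite sequence of examples leads outside it. By continuity, the same sequence works on a neighborhood of that point. By compactness, sequences of length at most some $n$ suffice for the whole ball.

Under IID sampling, each block of $n$ steps that starts in the ball leaves it with conditional probability at least $4^{-n}$. So the iterates leave the ball almost surely. Applying this to all balls of integer radius about the origin completes the proof. $\square$

*Proof of Theorem 9.* Let $\Delta_t(w)=\ell_t(w)-\ell_t(w_{\rm ref})$. On the ball of radius $\rho$, which contains every iterate, $\Delta_t$ is $G$-Lipschitz and $|\Delta_t|\le2\rho G$. Define
$$Y_t=\mathbb E[\Delta_{t+\tau}(w_t)\mid\mathcal F_t]-\Delta_{t+\tau}(w_t).$$
The witness condition and the bound $\|w_{t+\tau-1}-w_t\|\le(\tau-1)\eta G$ give
$$\mathcal R(w_t)-\mathcal R(w_{\rm ref})\le4\rho G\epsilon+Y_t+(\tau-1)\eta G^2+\Delta_{t+\tau}(w_{t+\tau-1}).\tag{6}$$

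Sum Lemma 1 over the first $T+\tau-1$ steps, use convexity, and bound each of the first $\tau-1$ loss differences below by $-2\rho G$. This gives
$$\sum_{t=0}^{T-1}\Delta_{t+\tau}(w_{t+\tau-1})\le\frac{\mathbf D_\psi(w_{\rm ref};w_0)}\eta+\eta TG^2+2\rho G\tau.$$

Within each residue class modulo $\tau$, the variables $Y_t$ are martingale differences with conditional range at most $4\rho G$. Apply Hölder's inequality across the $\tau$ classes and Hoeffding's lemma within each class. For all $\lambda$,
$$\mathbb E\exp\Big(\lambda\sum_{t=0}^{T-1}Y_t\Big)\le\exp(2\lambda^2\rho^2G^2\tau T).$$
Hence $\sum_tY_t\le\rho G\sqrt{8\tau T\log(1/\delta)}$ with probability at least $1-\delta$. Summing (6) and dividing by $T$ proves the theorem. $\square$
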